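\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=27mm]{geometry}
\title{On the ground word problem of almost all\\ term equation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\conv}[1]{\leftrightarrow^{*}_{#1}}
\newcommand{\nd}[1]{\langle #1\rangle}
\newcommand{\ta}{\bar a}
\newcommand{\tb}{\bar b}
\newcommand{\PRO}{\textit{PRO3}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\size}{\mathit{size}}
\newcommand{\node}{\mathit{node}}
\newcommand{\pr}{\noindent{\bf Proof.\ }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{tet}{Theorem}[section]
\newtheorem{lem}[tet]{Lemma}
\newtheorem{cor}[tet]{Corollary}
\newtheorem{df}[tet]{Definition}
\newtheorem{ques}[tet]{Open Question}

\begin{document}
\maketitle

\begin{abstract}
Fix a ranked alphabet with a symbol of rank at least two, a number of variables, and a number of equations. Choose a term equation system $E$ uniformly at random, with a size bound $n$ either on each side or on each equation. We show that, with probability tending to $1$, the uniform word problem of $E$ is solvable in polynomial time. If the bound is on the sides, then moreover V\'agv\"olgyi's semi-decision procedure $\PRO$ halts on every goal, and $E$ has the finite embeddability property. If the number of variables is at least the largest rank, then in both models, with probability tending to $1$, there is no reduction order for which basic or unfailing Knuth-Bendix completion turns $E$ into a finite ground convergent system.
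\end{abstract}

Keywords: term equation systems; ground word problem; random terms; equality saturation; Knuth-Bendix completion procedure

\section{Introduction}

A term equation system (TES) $E$ is a finite set of equations between terms with variables. Its ground word problem asks whether $p\conv{E}q$ for given ground terms $p,q$. In its {\em uniform word problem}, a ground TES (GTES) $G$ is also part of the input, and we ask whether $p\conv{E\cup G}q$. This is the word problem for all finitely presented algebras in the variety defined by $E$. For suitable $E$, both problems are undecidable \cite{baanip}.

V\'agv\"olgyi \cite{vag} gave a semi-decision procedure $\PRO$ for the ground word problem of variable preserving TESs. It alternates between adding ground instances of the equations and computing a congruence closure. Thus it is a form of what is now called equality saturation \cite{swz}. He compared it with Knuth-Bendix completion on examples, and raised four questions. The first is whether a well chosen version of completion is the more efficient method on most instances. The last is whether his procedures halt on some instance on which no version of completion does.

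We study these questions for random TESs. Fix a ranked alphabet $\Sigma$ containing a symbol of rank at least $2$, and integers $k,e\geq1$. A random TES consists of $e$ independent equations $l\approx r$ over $\Sigma$ and the variables $x_1,\ldots,x_k$. There are two natural ways to bound its size.

$\bullet$ In the {\em side model}, $(l,r)$ is uniform among the pairs with $\size(l)\leq n$ and $\size(r)\leq n$.

$\bullet$ In the {\em equation model}, $(l,r)$ is uniform among the pairs with $\size(l)+\size(r)\leq n$.

\noindent
The models differ substantially. In the first, both sides are typically large. In the second, one side is typically small, and it may be a variable. A property holds for {\em almost all} $E$ if its probability tends to $1$ as $n\to\infty$.

Let $\|E\|$ be the total size of the sides of $E$. For a set $S$ of ground terms, let $E[S]$ be the set of instances of $E$ obtained by substituting elements of $S$ for the variables.

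\begin{tet}\label{main}
Almost all $E$ have the properties below, simultaneously for all ranked alphabets $\Delta\supseteq\Sigma$ with a constant, all GTESs $G$ over $\Delta$, and all $p,q\in T_\Delta$. Here $S$ is the set of subterms of $p$, $q$, and the sides of $G$, and $N=|S|$.
\begin{itemize}
\item[(a)] (Both models.) $p\conv{E\cup G}q$ if and only if $p\conv{E[S]\cup G}q$. Hence the uniform word problem is solved in time polynomial in the size of $E$, $G$, $p$, $q$.
\item[(b)] (Side model.) $E$ is variable preserving, and $\PRO$ halts on $E\cup G$, $p$, $q$ within $|G|+eN^k+2$ steps. If $p\conv{E\cup G}q$ fails, then a model of $E\cup G$ with at most $N+\|E\|N^k+1$ elements separates $p$ and $q$.
\item[(c)] (Both models, with $k$ at least the largest rank in $\Sigma$.) Let $R$ be a finite set of equational consequences of $E$ over $\Delta$. Then no set of ground instances of $R\cup R^{-1}$ is a convergent rewrite system for $\conv{E}$ on $T_\Delta$.
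\end{itemize}
\end{tet}

Part (c) allows each ground instance to be oriented separately. Therefore it applies to basic completion, to completion by inference rules, and to unfailing completion, with any reduction order and any strategy. For these three versions, in the side model and under the assumption of (c), the answer to the first question is no and the answer to the last one is yes, see Corollary \ref{most}. We prove nothing about the fourth version considered in \cite{vag}, the goal-directed completion of Lynch \cite{lyn}.

The closest earlier results concern groups and monoids. Almost every finitely presented group is hyperbolic, as stated by Gromov and proved by Ol'shanskii \cite{ols}. Kambites \cite{kam} showed that almost every monoid presentation satisfies the small overlap conditions of Remmers, and so has a word problem solvable in linear time. A density model for semigroups is studied in \cite{bgs}. Monoid presentations correspond to TESs over unary symbols. We know of no earlier result of this kind for identities with symbols of higher rank, even for the decidability of the equational theory. Termination of equality saturation on all terms is $\Pi_2$-complete in general, and an acyclicity condition is sufficient for it \cite{swz}. Particular decidable theories without a finite convergent system are classical \cite{kn,squ}. On the other hand, saturation succeeds on many short laws with one binary symbol \cite{etp,jrs}.

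Property (a) is a form of locality in the sense of Ganzinger \cite{gan}. As in the work of Evans \cite{eva} and Burris \cite{bur}, we derive it by extending a partial algebra to a model. The idea of prescribing the values of terms that do not overlap goes back to McNulty's universal terms \cite{mcn}, and related step by step constructions appear in \cite{etp}. However, random terms do overlap. Under the assumption of (c), a large random term with root symbol $g$ contains the subterm $g(x_1,\ldots,x_m)$, which unifies with a renamed copy of the whole term. Furthermore, $G$ can create arbitrary coincidences among the subterms of an instance. We handle both difficulties by finding in each large side certain long paths, called markers, along which the root of another instance cannot lie.

Section \ref{prel} fixes the notation. In Section \ref{marked} we define marked TESs and prove their key property. In Section \ref{random} we show that almost all TESs are marked. Sections \ref{decide}, \ref{halt}, and \ref{kb} prove (a), (b), and (c) for marked TESs. Section \ref{concl} lists what remains open.

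\section{Preliminaries}\label{prel}

We use the standard notions of term rewriting as in \cite{baanip}.

{\bf Terms and paths.}
Let $X_k=\{x_1,\ldots,x_k\}$. The set of terms over $\Sigma$ and $X_k$ is $T_\Sigma(X_k)$, and $T_\Delta$ is the set of ground terms over $\Delta$. The size of a term is the number of its positions. We write $\lambda$ for the root position, $|\alpha|$ for the depth of a position $\alpha$, and $t/\alpha$ for the subterm of $t$ at $\alpha$. For $\alpha=i_1\cdots i_j$, let
$$\pth(t,\alpha)=(g_1,i_1)\cdots(g_j,i_j),$$
where $g_s$ is the symbol of $t$ at $i_1\cdots i_{s-1}$. These words are the {\em paths of} $t$. Thus a path of $t$ always starts at the root of $t$. Throughout the paper, $f\in\Sigma$ is a fixed symbol of rank at least $2$, and $\Delta\supseteq\Sigma$ contains a constant.

{\bf Algebras and nodes.}
Let $A$ be a $\Delta$-algebra. A {\em node} of $A$ is a formal expression $g\nd{a_1,\ldots,a_m}$, where $g\in\Delta$ has rank $m\geq0$ and $a_1,\ldots,a_m\in A$. Its {\em arguments} are $a_1,\ldots,a_m$, and its {\em value} is $g^A(a_1,\ldots,a_m)$. A node is {\em sole} if no other node has the same value.

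For $t\in T_\Sigma(X_k)$ and $\ta\in A^k$, the value of $t$ at $\ta$ is $t^A(\ta)$, or simply $t(\ta)$. If $t=g(t_1,\ldots,t_m)$ is not a variable, then we put
$$t\nd{\ta}=g\nd{t_1(\ta),\ldots,t_m(\ta)}.$$
In the same way, each ground term $t$ has a value $[t]$ and a node $\node(t)$.

{\bf Ground term equation systems.}
For a GTES $K$, congruence closure decides $p\conv{K}q$ in polynomial time \cite{dst}. A ground rewrite system is {\em reduced} if each right-hand side is irreducible and each left-hand side is irreducible by the other rules. Reduced systems are convergent, and Snyder's algorithm \cite{sny} finds one equivalent to $K$ in polynomial time. Terms are stored as graphs with shared subterms.

{\bf Procedure $\PRO$.}
A TES is variable preserving if the two sides of each equation contain the same variables. On such a TES $E'$ and ground terms $p,q$, step $i$ of $\PRO$ constructs GTESs $P_i$ and $Q_i$, see Section 5 of \cite{vag}. The system $P_1$ consists of the instances $l'\approx r'$ of $E'\cup E'^{-1}$ such that $l'$ is a subterm of $p$. Let $R_i$ be a reduced system equivalent to $P_i$. Then $P_{i+1}$ is obtained from $R_i$ by adding the instances $l'\approx r'$ of $E'\cup E'^{-1}$ such that

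$\bullet$ the substituted terms are $R_i$-irreducible subterms of rules of $R_i$ or of the normal form of $p$,

$\bullet$ $l'$ is a subterm of some $t$ with $t\conv{P_i}p$, and

$\bullet$ $l'\conv{P_i}r'$ does not hold.

\noindent
The systems $Q_i$ are built from $q$ in the same way. The procedure answers `yes' as soon as $p\conv{P_i\cup Q_i}q$. Otherwise it answers `no' in the first step $i\geq2$ in which no instance is added for $p$, or none is added for $q$. Its answers are correct \cite{vag}.

\section{Marked term equation systems}\label{marked}

Let $E$ be a list of $e$ equations over $T_\Sigma(X_k)$. Let $H\subseteq T_\Sigma(X_k)$ be a finite set that contains $X_k$ and is closed under subterms. A side of $E$ is {\em short} if it belongs to $H$, and {\em long} otherwise. Sides at different places of the list count as different. A {\em fork} of a long side $w$ is a position $\gamma$ such that $w/\gamma=f(t_1,\ldots,t_m)$ and none of $t_1,\ldots,t_m$ is in $H$.

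\begin{df}\label{defm}{\em
$E$ is {\em marked} with respect to $H$ and an integer $D\geq1$ if all left-hand sides are long and the following hold.
\begin{itemize}
\item[(M1)] If $w,w'$ are long sides and some word of length $D$ is a path of both $w/\gamma$ and $w'/\gamma'$, then $(w,\gamma)=(w',\gamma')$.
\item[(M2)] For each long side $w$ and each $h\in H$, there is a position $\alpha$ of $w$, called an $h$-{\em marker}, such that
\begin{itemize}
\item[(i)] $w/\alpha=f(h,\ldots,h)$ and $|\alpha|\geq2D$;
\item[(ii)] if $\gamma$ is a fork of a long side $w'$, then $\pth(w',\gamma)$ is not a suffix of $\pth(w,\alpha)$;
\item[(iii)] each element of $H$ is an immediate subterm of $w/\beta$ for some nonempty prefix $\beta$ of $\alpha$.
\end{itemize}
\end{itemize}}
\end{df}

By (iii), each element of $H$ is a proper subterm of each long side. In particular, a long side contains all of $x_1,\ldots,x_k$. In the rest of this section $E$ is marked.

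Let $A$ be a $\Delta$-algebra and $O\subseteq A$. A {\em top at} $\ta$ is a node $w\nd{\ta}$, where $w$ is a long side. A node is $O$-{\em inner} if all its arguments are in $O$. A tuple $\ta\in A^k$ is $O$-{\em rich} if $h(\ta)\in O$ for all $h\in H$. Rich tuples lie in $O^k$. We omit $O$ when it is clear.

\begin{df}{\em
The pair $(A,O)$ is {\em sparse} if each node that is neither inner nor a top at a rich tuple is sole and has its value outside $O$.}
\end{df}

Let $O^+$ consist of the elements of $O$, the values of the inner nodes, and the elements $t(\ta)$, where $t$ is a subterm of a long side and $\ta$ is rich.

\begin{lem}\label{down}
Let $(A,O)$ be sparse, and let $\nu$ be a node with value in $O^+$. Then $\nu$ is $O$-inner, or $\nu=t\nd{\ta}$ for a non-variable subterm $t$ of a long side and an $O$-rich tuple $\ta$. In both cases $\nu$ is $O^+$-inner.
\end{lem}
\pr We may assume that $\nu$ is neither inner nor a top at a rich tuple. Then $\nu$ is sole and its value lies in $O^+-O$. By the definition of $O^+$, this is the value of a node of one of the two stated forms. That node is $\nu$, because $\nu$ is sole. \eop

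The next lemma shows that if one small term leaves $O$, then every long side leaves $O^+$, and its top determines the side and the tuple.

\begin{lem}\label{key}
Let $(A,O)$ be sparse, $\ta\in A^k$, $h\in H$, and $h(\ta)\notin O$. Let $\alpha$ be an $h$-marker of a long side $w$. For $0\leq j\leq|\alpha|$, let $\alpha_j$ be the prefix of $\alpha$ of length $j$, let $\nu_j=(w/\alpha_j)\nd{\ta}$, and let $c_j$ be the value of $\nu_j$.
\begin{itemize}
\item[(a)] No $\nu_j$ is inner or a top at a rich tuple. Hence $\nu_j$ is sole and $c_j\notin O$.
\item[(b)] $c_j\notin O^+$ for $0\leq j\leq D$.
\item[(c)] If $w\nd{\ta}=(w'/\gamma)\nd{\tb}$, where $w'$ is a long side and $\tb\in(O^+)^k$, then $w'=w$, $\gamma=\lambda$, and $\tb=\ta$.
\end{itemize}
\end{lem}
\pr We use the following observation three times.

\smallskip
$(*)$ Assume that $\nu_j=t\nd{\tb}$ and $j\leq j'\leq|\alpha|$. Assume also that, for $j<i\leq j'$, the node $\nu_i$ is sole and $c_i$ is not a component of $\tb$. Then the part of $\pth(w,\alpha)$ between depths $j$ and $j'$ is a path of $t$, and it leads to a non-variable subterm $t'$ with $t'\nd{\tb}=\nu_{j'}$.

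\smallskip\noindent
Indeed, let $j<j'$. The terms $t$ and $w/\alpha_j$ have the same root symbol. The immediate subterm of $t$ in the direction of $\alpha$ has value $c_{j+1}$ at $\tb$. So it is not a variable, and its node is the sole node $\nu_{j+1}$. Now $(*)$ follows by repeating this argument.

(a) We use downward induction on $j$. The node $\nu_j$ has an argument outside $O$, namely $h(\ta)$ if $j=|\alpha|$, and $c_{j+1}$ otherwise. So it is not inner. Assume that $\nu_j=w'\nd{\tb}$ with $w'$ long and $\tb$ rich. By the induction hypothesis, $(*)$ applies with $j'=|\alpha|$. We obtain a position $\gamma$ of $w'$ such that $\pth(w',\gamma)$ is a suffix of $\pth(w,\alpha)$ and
$$(w'/\gamma)\nd{\tb}=f\nd{h(\ta),\ldots,h(\ta)}.$$
Since $\tb$ is rich and $h(\ta)\notin O$, no immediate subterm of $w'/\gamma$ is in $H$. Thus $\gamma$ is a fork, contrary to (M2)(ii).

(b) Assume that $c_j\in O^+$ and $j\leq D$. By (a) and Lemma \ref{down}, $\nu_j=(w'/\gamma)\nd{\tb}$ with $w'$ long and $\tb$ rich. Apply $(*)$ with $j'=|\alpha|$. The terms $w'/\gamma$ and $w/\alpha_j$ have a common path of length $|\alpha|-j\geq D$. By (M1), $(w',\gamma)=(w,\alpha_j)$. Hence $(*)$ gives $(w/\alpha)\nd{\tb}=\nu_{|\alpha|}$. So $h(\ta)=h(\tb)\in O$, a contradiction.

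(c) By (a) and (b), $(*)$ applies with $j=0$ and $j'=D$. Then (M1) gives $w'=w$ and $\gamma=\lambda$. Since all $\nu_j$ are sole, $w\nd{\tb}=\nu_0$ implies successively $(w/\alpha_j)\nd{\tb}=\nu_j$ for all $j$. By (M2)(iii), each variable is an immediate subterm of some $w/\alpha_j$. Hence $\tb=\ta$. \eop

\section{Almost all term equation systems are marked}\label{random}

Exchanging the two sides of an equation affects none of the statements in Theorem \ref{main}. So we put a side of larger size on the left.

\begin{tet}\label{generic}
In both models, almost every $E$ is marked with respect to some $H$ and $D$ such that $H$ contains $g(x_1,\ldots,x_m)$ for each $g\in\Sigma$ of rank $m\leq k$. In the side model we may also require that all sides are long.
\end{tet}

We use the usual description of uniform terms by a branching process. Let $\Gamma=\Sigma\cup X_k$, where the variables have rank $0$, and let $m_g$ be the rank of $g$. As $\Gamma$ has symbols of rank $0$ and of rank at least $2$, there is $\tau>0$ with $\sum_{g\in\Gamma}(m_g-1)\tau^{m_g}=0$. Put
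$$Z=\sum_{g\in\Gamma}\tau^{m_g},\qquad \pi_g=\tau^{m_g}/Z,\qquad \rho=\max_g\pi_g<1.$$
Then $\sum\pi_g=\sum m_g\pi_g=1$. Generate a term $T$ from the root by choosing its symbols independently with probabilities $\pi_g$. Each term of size $s$ has probability $\tau^{s-1}Z^{-s}$. Hence $T$, conditioned on its size, is uniform.

Let $z_s=\Pr(\size(T)=s)$, and let $d$ be the greatest common divisor of the ranks. The tree of $T$ is a critical Galton-Watson tree with finite positive variance. We use the classical facts that it is almost surely finite, that $z_s=0$ unless $s\equiv1\pmod d$, and that
\begin{equation}\label{otter}
z_s\sim c\,s^{-3/2}\quad\mbox{as }s\to\infty,\ s\equiv1\ (\mathrm{mod}\ d),
\end{equation}
for some $c>0$, see \cite{jan}.

Give the letter $(g,i)$ weight $\pi_g$, and let $\pi(u)$ be the product of the weights in a word $u$. Then $\pi(u)$ is the probability that $u$ is a path of $T$. The words of any fixed length have total weight $1$.

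Fix an integer $L$ larger than all ranks, and let $H$ be the set of terms in $T_\Sigma(X_k)$ of size at most $L$. Let $D$ be the least integer with $\rho^D\leq n^{-7}$. Thus $D=O(\log n)$. Below, $C$ denotes constants that depend only on $\Sigma$, $k$, and $e$. The symbol $o(1)$ refers to $n\to\infty$ with $L$ fixed.

\begin{lem}\label{sizes}
In the side model, all sides have size at least $n/4$ with probability $1-o(1)$. In the equation model, with probability at least $1-CL^{-1/2}-o(1)$, all left-hand sides have size at least $n/4$ and all right-hand sides are in $H$.
\end{lem}
\pr There are $\tau z_s(Z/\tau)^s$ terms of size $s$, and $\tau^2(Z/\tau)^s\sum_az_az_{s-a}$ pairs of total size $s$. Moreover $Z\geq1+\tau^{m_f}>\tau$. By (\ref{otter}), a uniform term, or pair, of size at most $n$ therefore has size at least $n/2$ with probability $1-o(1)$. Given that a pair has total size $s\geq n/2$, its smaller member has size greater than $L$ with probability at most
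$$\frac{2\sum_{L<a\leq s/2}z_az_{s-a}}{z_1z_{s-1}}\leq C\sum_{a>L}a^{-3/2}\leq CL^{-1/2}.$$
\eop

From now on we condition on sizes as in Lemma \ref{sizes}. The long sides are then independent uniform terms of given sizes between $n/4$ and $n$. Each is a copy of $T$ conditioned on an event of probability at least $n^{-3/2}/C$.

\begin{lem}\label{pieces}
Condition (M1) holds with probability $1-o(1)$.
\end{lem}
\pr First consider unconditioned copies of $T$. We bound the expected number of triples $(v,v',u)$, where $v,v'$ are the paths to two different places of depth at most $n$, and $u$ is a word of length $D$ that continues both. Note that $\sum_u\pi(u)^2\leq\rho^D$.

{\em Case 1:} The places lie in different copies. The expectation is $\sum\pi(v)\pi(v')\pi(u)^2\leq(n+1)^2\rho^D$.

{\em Case 2:} They lie in one copy and are incomparable. Then $v=v_0(g,i)v_1$ and $v'=v_0(g,i')v_2$ with $i\neq i'$. The probability that $vu$ and $v'u$ are both paths is $\pi(v_0)\pi_g\pi(v_1)\pi(v_2)\pi(u)^2$. The sum is at most $Cn^3\rho^D$.

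{\em Case 3:} They lie in one copy and $v'=vy$ with $y$ nonempty. Let $j\leq D$ be the length of the longest common prefix of $u$ and $yu$. The first $j$ letters of $u$ form a prefix of $yyy\cdots$, so they are determined by $y$. For fixed $y$ and $j$, the possible words $u$ thus have total weight at most $\rho^j$. If $vu$ and $vyu$ are both paths, then the letters of $u$ after the $(j+1)$st prescribe, along $vu$, symbols at positions off $vyu$. So the probability of this is at most $\pi(v)\pi(y)\pi(u)\rho^{D-j-1}$. The sum is at most $(n+1)^2(D+1)\rho^{D-1}$.

Conditioning at most two copies on their sizes multiplies these bounds by at most $Cn^3$. Hence (M1) fails with probability at most $Cn^6\rho^D\leq C/n$. \eop

\begin{lem}\label{levels}
For large $n$ and $j\leq2D$, a long side has on average at most $C(j+1)^{5/2}$ positions of depth $j$, and at most $C(j+1)^{5/2}L^{-1/2}$ forks of depth $j$.
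\end{lem}
\pr Let the side have size $s$, and let $u$ be a word of length $j$. Given that $u$ is a path of $T$, the term $T$ consists of $j$ prescribed symbols and $b\leq C(j+1)$ independent copies of $T$. If $\size(T)=s$, then some copy has size at least $n/(8b)$. There are $b$ choices for this copy. Once the other copies are known, its size is prescribed. By (\ref{otter}),
$$\Pr(u\mbox{ is a path of }T\mbox{ and }\size(T)=s)\leq\pi(u)\cdot b\cdot C(n/b)^{-3/2}.$$
Summing over $u$ and dividing by $z_s$ gives the first bound.

For a fork we also prescribe the symbol $f$ at the end of $u$, and count its immediate subterms among the independent copies. The first two of them must have size greater than $L$. At least one of these two is not the chosen large copy. This gives an additional factor $\Pr(\size(T)>L)\leq CL^{-1/2}$. \eop

\begin{lem}\label{small}
Fix $c'>0$. With probability $1-o(1)$, every term in $T_\Sigma(X_k)$ of size at most $c'\sqrt{\log n}$ occurs in every long side at a depth of at least $2D$.
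\end{lem}
\pr In prefix notation, a uniform term of size $s$ is a sequence of $s$ independent symbols, conditioned on an event of probability $z_s$. A factor that is itself the prefix notation of a term $t$ is an occurrence of $t$ as a subterm. Let $\size(t)\leq c'\sqrt{\log n}$, and cut the unconditioned sequence into blocks of length $\size(t)$. There are $n^{1-o(1)}$ blocks. Independently, each spells $t$ with probability $n^{-o(1)}$. By the Chernoff bound, fewer than $\sqrt n$ of them do so with probability at most $\exp(-\sqrt n)$, for large $n$. This remains $o(1)$ after dividing by $z_s$ and summing over the $n^{o(1)}$ terms $t$.

By Lemma \ref{levels} and Markov's inequality, with probability $1-o(1)$ there are fewer than $\sqrt n$ positions of depth less than $2D$. So some occurrence of $t$ is deep enough. \eop

\noindent{\bf Proof of Theorem \ref{generic}.}
Let $J=\lceil\sqrt{\log n}\,\rceil$. Let $W$ be the sum of $2^{-\min(|\gamma|,J)}$ over all forks $\gamma$ of depth less than $D$ in all long sides. By Lemma \ref{levels}, for large $n$ the expectation of $W$ is at most
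$$CL^{-1/2}\Bigl(\sum_{j\geq0}(j+1)^{5/2}2^{-j}+D^{7/2}2^{-J}\Bigr)\leq CL^{-1/2}.$$
So $W<1$ with probability at least $1-CL^{-1/2}$. Assume this, and assume the conclusions of Lemmas \ref{pieces} and \ref{small}, with $c'$ large enough in terms of $L$.

A fork of depth $j$ agrees in its last $\min(j,J)$ entries with at most a fraction $2^{-\min(j,J)}$ of the words in $\{1,2\}^J$. Since $W<1$, some $\delta\in\{1,2\}^J$ agrees in this way with no fork of depth less than $D$.

For large $n$ there is a list $h_1,\ldots,h_J$ of elements of $H$ that contains all of them. For $h\in H$ define a term $t_h$ as follows. It has the symbol $f$ at each proper prefix of $\delta$, and $t_h/\delta=f(h,\ldots,h)$. At the prefix of length $i-1$, all immediate subterms off $\delta$ are equal to $h_i$. Then $\size(t_h)\leq c'\sqrt{\log n}$. Hence each long side $w$ contains $t_h$ at some position $\beta$ with $|\beta|\geq2D$.

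We show that $\alpha=\beta\delta$ is an $h$-marker. Conditions (i) and (iii) hold by construction. For forks of depth less than $D$, condition (ii) holds by the choice of $\delta$. Assume that $\pth(w',\gamma)$ is a suffix of $\pth(w,\alpha)$ and $|\gamma|\geq D$. By (M1), $w'=w$ and the suffix starts at the root. So $\gamma=\alpha$, which is not a fork because $h\in H$.

Thus the assertion of the theorem fails with probability at most $CL^{-1/2}+o(1)$. Since $L$ can be arbitrarily large, this probability tends to $0$. \eop

\section{Decision procedure for the uniform word problem of marked TESs}\label{decide}

Let $E$ be marked. Call a pair $(A,O)$ {\em correct} if it is sparse and $l(\ta)=r(\ta)$ for each equation $l\approx r$ of $E$ and each rich tuple $\ta$. We turn a correct pair into a model of $E$ without changing the values of the inner nodes. This construction, like Section \ref{marked}, does not need $\Delta$ to be finite.

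Let $(A,O)$ be correct, and let $\Phi$ be the set of tuples that are $O^+$-rich but not $O$-rich. Define an algebra $A^+$ on the carrier of $A$ as follows. For each $l\approx r$ in $E$ and each $\ta\in\Phi$, the node $l\nd{\ta}$, computed in $A$, receives the value $r^A(\ta)$. We call these nodes {\em changed}. All other nodes keep their values. By Lemma \ref{key}(c), no node receives two values.

\begin{lem}\label{step}
\begin{itemize}
\item[(a)] No top at a tuple in $\Phi$ is $O^+$-inner. In particular, no $O^+$-inner node is changed.
\item[(b)] Let $t$ be a proper subterm of a long side, or a right-hand side. Then $t^{A^+}(\tb)=t^A(\tb)$ for all $\tb\in(O^+)^k$.
\item[(c)] The pair $(A^+,O^+)$ is correct.
\end{itemize}
\end{lem}
\pr (a) By Lemma \ref{key}(b), such a top has the argument $c_1\notin O^+$.

(b) Short sides are proper subterms of long sides. So in all cases Lemma \ref{key}(c) shows that the evaluation of $t$ at $\tb$ in $A$ uses no changed node.

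(c) By (b), the $O^+$-rich tuples and the tops at them are the same in $A$ and in $A^+$. For $\ta\in\Phi$, we have $l^{A^+}(\ta)=r^A(\ta)=r^{A^+}(\ta)$. For an $O$-rich tuple $\ta$, the node $l\nd{\ta}$ is $O^+$-inner. It is not changed, so the equation still holds at $\ta$.

It remains to show that $(A^+,O^+)$ is sparse. Let $\nu$ be neither $O^+$-inner nor a top at an $O^+$-rich tuple. Then $\nu$ is not changed, and it is sole in $A$. By Lemma \ref{down}, its value $c$ is outside $O^+$. Assume that $\nu$ is not sole in $A^+$. Then $c=r^A(\ta)$ for a right-hand side $r$ and some $\ta\in\Phi$. If $r$ is short, then $c\in O^+$. If $r$ is long, then $\nu=r\nd{\ta}$, since $\nu$ is sole in $A$. Both are impossible. \eop

Starting from a correct pair $(A_0,O_0)$, put $(A_{i+1},O_{i+1})=(A_i^+,O_i^+)$. By Lemma \ref{step}(a),
\begin{equation}\label{stable}
\mbox{an $O_{i+1}$-inner node has the same value in $A_i,A_{i+1},\ldots$}
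\end{equation}
The value of an $O_i$-inner node in $A_i$ lies in $O_{i+1}$. Hence we get an algebra $A_\infty$ on $\bigcup_iO_i$ by giving each node its eventual value.

\begin{lem}\label{limit}
$A_\infty$ is a model of $E$, and each $O_0$-inner node has the same value in $A_0$ and $A_\infty$.
\end{lem}
\pr Let $\ta$ be a tuple over $A_\infty$. By induction on a term $t$, its value at $\ta$ in $A_\infty$ equals its value in $A_i$ for all large $i$. As $H$ is finite, $\ta$ is $O_i$-rich in $A_i$ for all large $i$. So the equations hold at $\ta$ in these $A_i$, and hence in $A_\infty$. The second assertion follows from (\ref{stable}). \eop

Now let $G$, $p$, $q$, $S$, and $N$ be as in Theorem \ref{main}. For $K\subseteq G\cup E[S]$, let $A_K=T_\Delta/\!\conv{K}$, and let $O_K$ be the image of $S$ in $A_K$. Call $K$ {\em admissible} if each equation in $K-G$ is an instance of $E$ at a tuple in $S^k$ whose image in $A_K$ is $O_K$-rich. If the image of a tuple is rich, then it remains rich when $K$ is enlarged.

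\begin{lem}\label{adm}
Each node of $A_K$ that is not sole is the node of a side of $K$. If $K$ is admissible, then $(A_K,O_K)$ is sparse. If $K$ is a maximal admissible set, then $G\subseteq K$ and $(A_K,O_K)$ is correct.
\end{lem}
\pr Let $\nu$ be a node that is not sole. There is a $K$-conversion from a term with node $\nu$ to a term with another node. Steps below the root do not alter the node of a term. So the conversion has a step at the root, and the first such step is applied to a side of $K$ with node $\nu$.

Let $K$ be admissible. A side of $K$ is an element of $S$, an instance of a non-variable short side at a rich tuple, or an instance of a long side at a rich tuple. In the first two cases its node is inner, because $S$ and $H$ are closed under subterms. Hence a node that is neither inner nor a top at a rich tuple is sole. Its value is outside $O_K$, since otherwise it would be the node of an element of $S$, and so it would be inner.

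Adding an equation of $G$, or an instance at a tuple in $S^k$ with rich image, preserves admissibility. Each rich tuple is the image of a tuple in $S^k$. This proves the last assertion. \eop

\begin{tet}\label{local}
Let $E$ be marked. Then $p\conv{E\cup G}q$ if and only if $p\conv{E[S]\cup G}q$.
\end{tet}
\pr The `if' part is clear. For the converse, let $K$ be a maximal admissible set, and construct $A_\infty$ from $(A_K,O_K)$. The nodes of the terms in $S$ are $O_K$-inner. By Lemma \ref{limit}, these terms have the same values in $A_K$ and $A_\infty$. Thus $A_\infty$ is a model of $E\cup G$. If $p\conv{E\cup G}q$, then $p$ and $q$ have the same value in $A_\infty$, and hence in $A_K$. So $p\conv{K}q$. \eop

The decision procedure therefore forms the GTES $E[S]\cup G$, which has at most $eN^k+|G|$ equations, and runs congruence closure once. It does not need to know $H$, $D$, or the markers. Theorems \ref{generic} and \ref{local} imply Theorem \ref{main}(a).

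\section{Procedure $\PRO$ on marked TESs without short sides}\label{halt}

In this section $E$ is marked and all its sides are long. Then $E$ and $E\cup G$ are variable preserving. Put $M=N+\|E\|N^k$. For an admissible $K$, let
$$B_K=O_K\cup\{\,t(\ta)\mid t\mbox{ is a subterm of a side of }E,\ \ta\mbox{ is $O_K$-rich}\,\}.$$
Then $|B_K|\leq M$ and $B_K\subseteq O_K^+$. Lemmas \ref{down}, \ref{key}(b), and \ref{adm} give the following.

\begin{lem}\label{body}
Let $K$ be admissible.
\begin{itemize}
\item[(a)] If the value of a node of $A_K$ is in $B_K$, then so are its arguments.
\item[(b)] If $\ta$ is not $O_K$-rich, then $w(\ta)\notin B_K$ for each side $w$ of $E$.
\end{itemize}
\end{lem}

\begin{tet}\label{stops}
Let $E$ be marked and have no short sides. Then $\PRO$ halts on $E\cup G$, $p$, $q$ within $|G|+eN^k+2$ steps. In the construction of each $P_i$ and each $Q_i$, it tries at most $M^k$ substitutions for each equation.
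\end{tet}
\pr Put $P_0=K_0=\emptyset$. We construct admissible sets $K_0\subseteq K_1\subseteq\cdots$ such that $K_i$ and $P_i$ generate the same congruence. Assume that we have $K_i$, and consider an equation added in step $i+1$. If it is an equation of $G$ or the inverse of one, then we put that equation of $G$ into $K_{i+1}$.

Otherwise it is an instance of $E\cup E^{-1}$ at some tuple of ground terms. Let $\ta$ be the image of this tuple in $A_{K_i}$. One side of the instance is a subterm of a term with value $[p]\in B_{K_i}$. By Lemma \ref{body}(a), this side has its value in $B_{K_i}$. By Lemma \ref{body}(b), $\ta$ is rich. So $\ta$ is also the image of a tuple in $S^k$, and we put the instance at that tuple into $K_{i+1}$. The two instances are equivalent modulo $K_i$. This completes the construction.

An equation added in step $i+1\geq2$ does not follow from $P_i$. Hence, if the procedure does not halt in this step, then $K_{i+1}\neq K_i$. As $|K_i|\leq|G|+eN^k$, the bound on the number of steps follows.

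The two sides of a rule of the reduced system $R_i$ are different terms whose immediate subterms are irreducible. So they have different nodes in $A_{K_i}$. By Lemma \ref{adm}, their common value is the value of a side of $K_i$, and it lies in $B_{K_i}$. By Lemma \ref{body}(a), all terms substituted in step $i+1$ have values in $B_{K_i}$. These terms are irreducible, so there are at most $M$ of them. In step $1$ only subterms of $p$ are substituted. The argument for $Q_i$ is the same. \eop

\begin{tet}\label{finite}
Let $E$ be marked and have no short sides. Then $E\cup G$ has a model with at most $M+1$ elements in which terms $s,t\in S$ have the same value only if $s\conv{E\cup G}t$.
\end{tet}
\pr Let $K$ be a maximal admissible set. Identify all elements of $A_K$ outside $B_K$. By Lemma \ref{body}(a), this is a congruence. The quotient satisfies $G$. At a rich tuple, the equations of $E$ hold already in $A_K$. At any other tuple, both sides have values outside $B_K$ by Lemma \ref{body}(b), and these are identified. Distinct elements of $O_K$ remain distinct. \eop

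Theorems \ref{generic}, \ref{stops}, and \ref{finite} imply Theorem \ref{main}(b). Theorem \ref{finite} also shows that every finitely presented algebra in the variety of $E$ is residually finite. Furthermore, $E$ has the {\em finite embeddability property}: each finite partial subalgebra of a model of $E$ embeds in a finite model of $E$. To see this, name its elements by new constants, let $G$ consist of its operation tables, and add the equations $c\approx c$ for these constants.

\section{Comparison with the Knuth-Bendix completion procedure}\label{kb}

Let $E$ be marked. Short sides are allowed again. Let $Y$ be a countably infinite set of variables, and let $F=T_\Delta(Y)/\!\conv{E}$ be the free algebra. When speaking of nodes of $F$, we treat the elements of $Y$ as additional constants. So each $t\in T_\Delta(Y)$ has a value $[t]$ and a node $\node(t)$. A top $l\nd{\ta}$ is {\em reducing} if $l\approx r$ is in $E$ and $r$ is short.

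\begin{lem}\label{free}
The following hold in $F$.
\begin{itemize}
\item[(a)] A top $w\nd{\ta}$ determines $w$ and $\ta$.
\item[(b)] For each top $w\nd{\ta}$, there is a marker $\alpha$ of $w$ such that $(w/\beta)\nd{\ta}$ is not a top for any nonempty prefix $\beta$ of $\alpha$.
\item[(c)] If a node is not a top, then all other nodes with the same value are reducing tops.
\item[(d)] One can assign an integer, called its stage, to each tuple in $F^k$ so that a tuple containing all arguments of a top at $\ta$ has a larger stage than $\ta$.
\end{itemize}
\end{lem}
\pr Let $A_0$ be the term algebra $T_\Delta(Y)$, and let $O_0=\emptyset$. All nodes are sole and there are no rich tuples, so this pair is correct. Construct $A_i$, $O_i$, and $A_\infty$ as in Section \ref{decide}.

The natural map $\varphi:T_\Delta(Y)\to F$ is a homomorphism from each $A_i$. This follows by induction, since the old and the new value of a changed node have the same image. So $\varphi$ gives a homomorphism from $A_\infty$ to $F$. By (\ref{stable}), each element of $O_{i+1}$ lies in the subalgebra of $A_\infty$ generated by $O_i$. Hence $A_\infty$ is generated by the constants. As it satisfies $E$, there is a surjective homomorphism $\psi:F\to A_\infty$, and $\varphi\psi$ is the identity. We may therefore identify $F$ with $A_\infty$.

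By Lemma \ref{step}(b) and the proof of Lemma \ref{limit}, each tuple $\ta$ belongs to the set $\Phi$ of $(A_i,O_i)$ for exactly one $i$. Let this $i$ be its stage. Then $\ta\in O_{i+1}^k$. By Lemma \ref{step}(b), the nodes $(w/\gamma)\nd{\ta}$ are the same in $A_i,A_{i+1},\ldots$ and in $A_\infty$. All of them are $O_{i+2}$-inner. By Lemma \ref{step}(a), the tops at $\ta$ are not $O_{i+1}$-inner. This proves (d). It also shows that a top determines the stage of its tuple. So (a) follows from Lemma \ref{key}(c).

For (b), let $\ta$ have stage $i$. Choose $h\in H$ with $h^{A_i}(\ta)\notin O_i$, and an $h$-marker $\alpha$ of $w$. Let $\beta$ be a nonempty prefix of $\alpha$. By Lemma \ref{key}(a), $(w/\beta)\nd{\ta}$ is not a top at a tuple of stage less than $i$. By Lemma \ref{key}(c), it is not a top at a tuple of stage $i$. Being $O_{i+2}$-inner, it is not a top at a tuple of larger stage.

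For (c), note that the nodes changed at some time are exactly the tops of left-hand sides. The other nodes keep their values from the term algebra, and these are pairwise distinct. Let $\nu$ be a node that is not a top. Another node with the same value must then be $l\nd{\ta}$ for some $l\approx r$ in $E$. If $r$ were long, then $r\nd{\ta}$ would be a top with this value, and by (a) it is never changed. This is impossible, so $r$ is short. \eop

For $t\in T_\Delta(Y)$, let $V(t)\subseteq F$ be the set of values of the proper subterms of $t$.

\begin{lem}\label{seen}
Let $t\in T_\Delta(Y)$.
\begin{itemize}
\item[(a)] If a node is not a top and its value is in $V(t)$, then it is the node of a proper subterm of $t$.
\item[(b)] If all arguments of a top $w\nd{\ta}$ are in $V(t)$, then $h(\ta)\in V(t)$ for all $h\in H$.
\item[(c)] If $\node(t)$ is a reducing top, then $[t]\in V(t)$.
\end{itemize}
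\end{lem}
\pr We prove the three statements together by induction on $\size(t)$.

(a) Take a smallest proper subterm $s$ of $t$ with the given value. By (c) for $s$, the node of $s$ is not a reducing top. By Lemma \ref{free}(c), it is the given node.

(b) Take $\alpha$ as in Lemma \ref{free}(b). The first node below the top along $\alpha$ has its value in $V(t)$. By (a), its arguments are in $V(t)$ too. Continuing along $\alpha$, we find that the arguments of all these nodes are in $V(t)$. By (M2)(iii), they include each $h(\ta)$.

(c) Let $\node(t)=l\nd{\ta}$, where $l\approx r$ is in $E$ and $r\in H$. By (b), $[t]=r(\ta)\in V(t)$. \eop

\begin{tet}\label{diverge}
Let $E$ be marked. Assume that each $g\in\Sigma$ has rank $m\leq k$ and that $g(x_1,\ldots,x_m)\in H$. Let $R$ be a set of equations over $T_\Delta(Y)$ that follow from $E$. Let $U$ be a set of ground instances of equations in $R\cup R^{-1}$, used as rules from left to right. Assume that $\to_U$ is terminating and that each $\conv{E}$-class of ground terms contains only one $U$-irreducible term. Then $R$ is infinite.
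\end{tet}
\pr Call a node of $F$ {\em normal} if it is the node of an irreducible ground term. Different normal nodes have different values. An irreducible term is not equivalent to a proper subterm of itself, since that subterm is irreducible too. So by Lemma \ref{seen}(c), a reducing top is not normal. If both sides of an equation are long, then their tops at a tuple are different nodes with the same value, and one of them is not normal. Thus at each tuple there is a top that is not normal.

Let $\ta_0$ be a tuple of values of ground terms. Given $\ta_i$, choose a top
$$\nu_i=g_i\nd{c_1,\ldots,c_m}$$
at $\ta_i$ that is not normal. Here $1\leq m\leq k$. Let $\ta_{i+1}$ be $(c_1,\ldots,c_m)$, padded to length $k$ by copies of $c_1$. All components are again values of ground terms. By Lemma \ref{free}(d), the tuples $\ta_0,\ta_1,\ldots$ are pairwise distinct.

Fix $j\geq0$. Let $t=g_j(t_1,\ldots,t_m)$ be the ground term with node $\nu_j$ whose immediate subterms are irreducible. As $\nu_j$ is not normal, $t$ is reducible, necessarily at the root. So there are an equation $s\approx s'$ in $R\cup R^{-1}$ and a substitution $\theta:Y\to T_\Delta$ such that $t=\theta(s)$ and $\theta(s)\to\theta(s')$ is in $U$. The substitution $\theta$ induces a $\Delta$-endomorphism of $F$. We let it act on nodes with symbols in $\Delta$ through their arguments.

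We first show that $\node(s)$ is a top. Assume that it is not. Since $[s]=[s']$, Lemma \ref{seen}(a), applied to $f(s',\ldots,s')$, gives a subterm $s''$ of $s'$ with $\node(s'')=\node(s)$. If $s$ is a variable, then $s''=s$ and $\theta(s'')=t$. Otherwise $\theta(s'')$ has the root symbol $g_j$, and its immediate subterms have the normal forms $t_1,\ldots,t_m$. In both cases $\theta(s'')\to_U^*t$. Hence $t$ rewrites in one or more steps to a term containing $t$. This contradicts termination.

Next we construct, for $i=j,j-1,\ldots,0$, a top $\mu_i=w_i\nd{\tb_i}$ such that
\begin{equation}\label{chain}
\theta(\mu_i)=\nu_i\mbox{ and all arguments of }\mu_i\mbox{ are in }V(s).
\end{equation}
We start with $\mu_j=\node(s)$. Assume that we have $\mu_i$. Then $\nu_i=w_i\nd{\theta(\tb_i)}$. By Lemmas \ref{free}(a) and \ref{seen}(b),
\begin{equation}\label{lift}
\theta(\tb_i)=\ta_i,\mbox{ and }h(\tb_i)\in V(s)\mbox{ for all }h\in H.
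\end{equation}
If $i>0$, then let $h=g_{i-1}(x_1,\ldots,x_{m'})\in H$, where $m'$ is the rank of $g_{i-1}$, and put $\mu_{i-1}=h\nd{\tb_i}$. By (\ref{lift}), the value and the arguments of $\mu_{i-1}$ are in $V(s)$. By the definition of $\ta_i$, we have $\theta(\mu_{i-1})=\nu_{i-1}$.

Assume that $\mu_{i-1}$ is not a top. By Lemma \ref{seen}(a), it is the node of a proper subterm $s_0$ of $s$. Then $\theta(s_0)$ is a proper subterm of $t$. It is irreducible, and its node is $\nu_{i-1}$. But $\nu_{i-1}$ is not normal. Hence $\mu_{i-1}$ is a top, and (\ref{chain}) holds for $i-1$.

By (\ref{lift}), the tuples $\tb_0,\ldots,\tb_j$ are pairwise distinct and lie in $V(s)^k$. Thus $\size(s)^k\geq j+1$. Since $j$ was arbitrary, $R$ contains terms of unbounded size. \eop

Theorems \ref{generic} and \ref{diverge} imply Theorem \ref{main}(c).

We now apply this to the basic completion procedure (Section 7.1 of \cite{baanip}), to completion by inference rules (Section 7.2 of \cite{baanip}), and to unfailing completion \cite{bdp}. All three derive only consequences of $E$. They can answer `no' to a goal only when they have reached a finite system that is convergent on ground terms. For the first two, this is a convergent rewrite system, and we let $U$ be the set of its ground instances. For the third, we let $U$ be the set of those ground instances that decrease in the ground total reduction order. Theorem \ref{diverge} excludes both outcomes, for every order, computable or not.

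\begin{cor}\label{most}
Consider the side model, and let $k$ be at least the largest rank in $\Sigma$.
\begin{itemize}
\item[(a)] For almost all $E$, procedure $\PRO$ answers every ground goal $(p,q)$, whereas none of the three completion procedures answers any ground goal with $(p,q)\notin\;\conv{E}$.
\item[(b)] Let $p\neq q$ be ground terms of size at most $n$, chosen from any distribution independently of $E$. With probability tending to $1$, $\PRO$ answers `no' in its second step, and none of the three completion procedures gives an answer.
\end{itemize}
\end{cor}
\pr Part (a) follows from Theorem \ref{main}(b) and (c). For (b), let $D$ and $\rho$ be as in Section \ref{random}, and condition on $p$ and on sizes as in Lemma \ref{sizes}. At most $n$ words of length $D$ are paths of subterms of $p$. Each is a path of a given side with probability at most $Cn^{3/2}\rho^D$. So, with probability tending to $1$, none of them is a path of a side, while every side has a path of length $D$ by Lemma \ref{small}. In this case no side has an instance in $p$. Then $p$ is equivalent only to itself, and $P_1=P_2=\emptyset$. Now apply (a). \eop

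\section{Conclusion}\label{concl}

For a fixed alphabet with a symbol of rank at least two, and fixed numbers of variables and equations, almost every TES has a uniform word problem solvable in polynomial time. In the side model, $\PRO$ is a decision procedure for almost every TES, and it remains one after arbitrary ground equations are added. With at least as many variables as the largest rank, almost no TES has a finite ground convergent completion.

These statements are asymptotic, and they say nothing about short equations. In the equation model we do not claim that $\PRO$ halts or that finite separating models exist. Theorem \ref{diverge} allows new symbols, but not new equations defining them. It does not cover rewriting modulo a set of equations, or procedures that may stop without a ground convergent system, such as goal-directed completion. We close with three questions.

\begin{ques}
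Does Theorem \ref{main}(a) remain true when the number of variables is not bounded and equations are counted up to renaming, as in \cite{etp}?
\end{ques}

\begin{ques}
How fast may the number of equations grow with $n$ before the uniform word problem of a random TES becomes undecidable, if it ever does?
\end{ques}

\begin{ques}
Does almost every TES have a finite convergent system after finitely many new symbols are introduced by definitions?
\end{ques}

\end{document}
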